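\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\operatorname{\mathbb E}}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pavg}{\mathcal P_{\mathrm{avg}}}
\newcommand{\Pind}{\mathcal P_{\mathrm{ind}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Nonconvex Stochastic Optimization\\ under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits are needed to find a stationary point of a smooth nonconvex function on $\R^d$ from stochastic gradients. Each client holds a random loss, and a server collects $b$-bit messages formed by arbitrary adaptive encoders with memory. For an $L$-smooth objective with initial gap $\Delta$ and gradient noise at most $\sigma$, the number of messages needed to reach gradient norm $\eps$ is, up to absolute constants, $\max\{1,d/b\}\,(\Delta L\eps^{-2}+\Delta L\sigma^2\eps^{-4})$. If every loss is itself $L$-smooth, it is $\max\{1,d/b\}\,(\Delta L\eps^{-2}+\Delta L\sigma\eps^{-3}+\sigma^2\eps^{-2})$. The results hold for every $b\ge1$ once $d$ exceeds a squared logarithm of the other parameters. When $\sigma$ exceeds a constant multiple of $\eps$, the lower bounds persist even if clients take nearly exponentially many local steps between messages.
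\end{abstract}

\section{Introduction}

The complexity theory of stochastic optimization counts gradient evaluations, and it treats each gradient as a vector of real numbers that the optimizer receives in full. In distributed and federated training, gradients are computed on one device and used on another. Sending them is often the dominant cost, so they are compressed, sometimes to much less than one bit per coordinate. Many compressed methods have convergence guarantees for nonconvex objectives \citep{alistarh2017,bernstein2018,karimireddy2019,gorbunov2021}. To judge these guarantees, one needs to know what the best possible encoder and optimizer could achieve together.

For convex problems this question is well developed. \citet{mayekar2020} and \citet{acharya2021} prove lower bounds for arbitrary gradient quantizers, and \citet{menart2025} treat information-limited oracles for nonsmooth convex losses. \citet{kim2026} derives bounds for bit-constrained optimization from compressed Gaussian mean estimation. For nonconvex problems without compression, the optimal rates are due to \citet{carmon2020} and \citet{arjevani2023}. The lower bounds of \citet{huang2022} combine nonconvexity with compression, but there an adversary chooses the compressor and the algorithm belongs to a restricted class. They do not rule out a better code. Convex instances cannot settle the matter either, because small gradients are much easier to reach under convexity \citep{foster2019}. To our knowledge, the number of bits needed in the nonconvex case has remained open, even for noiseless gradients.

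We consider the problem of finding $\hat x\in\R^d$ with
\[
\E\|\nabla F(\hat x)\|\le\eps,\qquad\text{where } F(x)=\E f(x;\zeta).
\]
The objective $F$ is $L$-smooth, $F(0)-\inf F\le\Delta$, and $\nabla f(x;\zeta)$ is within $\sigma$ of $\nabla F(x)$. Each client holds an independent copy of $\zeta$. In each of $T$ rounds, one client evaluates its gradient and sends $b$ bits to a server.

Our main result gives the smallest sufficient $T$ up to absolute constants, in every dimension above a squared logarithm. It has three regimes.
\begin{itemize}
\item A \emph{high-rate regime}, $b\ge d$. Compression costs only a constant factor:
\[
T\asymp \frac{\Delta L}{\eps^2}+\frac{\Delta L\sigma^2}{\eps^4}.
\]
\item A \emph{low-noise regime}, $b<d$ and $\sigma\le\eps$. A constant number of bits per coordinate must be sent for each step that gradient descent would take:
\[
Tb\asymp \frac{d\,\Delta L}{\eps^2}.
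\]
Thus predicting a gradient from earlier ones gives no saving in the worst case.
\item A \emph{high-noise regime}, $b<d$ and $\sigma>\eps$. The costs of dimension, noise and nonconvexity multiply:
\[
Tb\asymp\frac{d\,\Delta L\sigma^2}{\eps^4}.
\]
\end{itemize}
We also find the optimal rate when every loss is smooth, in which case variance reduction helps. Finally, once $\sigma$ exceeds a constant multiple of $\eps$, we show that local steps by the clients improve neither rate.

The lower bounds follow the usual plan of hiding a chain of $K\asymp\Delta L/\eps^2$ random vectors that must be found in order \citep{woodworth2016,carmon2020,arjevani2023}. As in \citet{menart2025}, we charge for the information needed to find each one. The standard nonconvex chain is poorly suited to this. Its iterates have norm of order $\sqrt K$, so a correlation of $K^{-1/2}$ with the next vector is enough to advance, and conveying that correlation takes only about $d/K$ bits. We construct a function in which each vector must be recovered to constant relative accuracy, while progress is stored in a separate, low-dimensional binary counter. Each link of the chain is then a Gaussian CEO problem, that is, the problem of recovering a Gaussian vector from separately encoded noisy copies. We bound it using the Bayesian accounting of \citet{oohama1998}, \citet{wang2010} and \citet{zhu2018}, in a form that allows interaction.

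Section \ref{sec:formulation} defines the problem classes and protocols. Section \ref{sec:lower} states the lower bounds and proves them from four lemmas, whose proofs are in the appendix. Section \ref{sec:upper} gives a matching protocol and closes with the cases that remain open.

\section{Problem formulation}\label{sec:formulation}

Norms are Euclidean for vectors and operator norms for matrices. Logarithms are natural, and $c,C$ denote positive absolute constants. We write
\[
\omega=\max\{1,d/b\}.
\]

A problem consists of a distribution for $\zeta$ and differentiable losses $f(\cdot;\zeta):\R^d\to\R$, such that $F=\E f(\cdot;\zeta)$ satisfies $\nabla F=\E\nabla f(\cdot;\zeta)$. The class $\Pavg=\Pavg(d,\Delta,L,\sigma)$ contains the problems for which $\nabla F$ is $L$-Lipschitz and
\[
F(0)-\inf F\le\Delta,\qquad \|\nabla f(x;\zeta)-\nabla F(x)\|\le\sigma\quad\text{for all }x,\zeta.
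\]
The subclass $\Pind$ also requires each $\nabla f(\cdot;\zeta)$ to be $L$-Lipschitz.

Clients $j=1,\dots,T$ hold independent samples $\zeta_j$. A \emph{query} by client $j$ at $x$ returns $f(x;\zeta_j)$ and $\nabla f(x;\zeta_j)$ to that client. A protocol has $T$ rounds, each of the following form.
\begin{enumerate}
\item The server calls a client, which may have been called before.
\item The client makes at most $Q$ queries.
\item The client publishes a $b$-bit message. This may be any measurable function of the earlier messages and of all the answers the client has received so far.
\end{enumerate}
The server then outputs $\hat x$. Its decisions depend only on the messages and on random coins. Public and private coins are unlimited, and communication from the server to the clients is free.

We distinguish two kinds of protocol. In a \emph{gradient protocol}, the server names the query points at the start of each round. In a \emph{local protocol}, the client chooses them adaptively, so it can, for example, take $Q$ steps of any optimizer on its own loss. For either kind, the complexity of a class $\mathcal P$ is
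\[
T_\eps(\mathcal P)=\min\Big\{T:\ \text{some $T$-round protocol has }\sup_{\mathcal P}\E\|\nabla F(\hat x)\|\le\eps\Big\}.
\]

\section{Lower bounds for compressed optimization}\label{sec:lower}

The following theorem is our main result. It is nonasymptotic.

\begin{theorem}\label{thm:lower}
Let $b,Q\ge1$, $\sigma\ge0$ and $\Gamma=\Delta L/\eps^2+\sigma/\eps$. Suppose that
\begin{equation}\label{eq:dim}
\Delta L\ge C\eps^2\qquad\text{and}\qquad d\ge C\log\Gamma\,\log(\Gamma Q).
\end{equation}
Then, for gradient protocols,
\begin{align}
T_\eps(\Pavg)&\ge c\,\omega\Big(\frac{\Delta L}{\eps^2}+\frac{\Delta L\sigma^2}{\eps^4}\Big),\label{eq:avg}\\
T_\eps(\Pind)&\ge c\,\omega\Big(\frac{\Delta L}{\eps^2}+\frac{\Delta L\sigma}{\eps^3}+\frac{\sigma^2}{\eps^2}\Big).\label{eq:ind}
\end{align}
If also $\sigma\ge C\eps$, both bounds hold for local protocols.
\end{theorem}

\begin{remark}
The bounds carry over to the larger classes defined by bounded variance and mean-squared smoothness. For those classes, \citet{arjevani2023} prove the rates with $\omega=1$, in a dimension polynomial in $\Gamma$.
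\end{remark}

\begin{remark}
A protocol that sends at most $B$ bits in total, in prefix-free messages of any lengths, can be run with $b=1$ and $T=B$. Clients that work in parallel can be called in turn. The theorem therefore bounds the total communication of all such schemes. For example, on $\Pavg$ it gives $B\ge c\,d\,\Delta L(\eps^2+\sigma^2)/\eps^4$.
\end{remark}

\begin{remark}\label{rem:local}
For local protocols, a condition of the form $\sigma\gtrsim\eps$ is necessary. Suppose $\sigma\le\eps/4$, and let one client take steps of length $\eps/(4L)$ along its own negative gradient until that gradient has norm at most $\eps/2$. Each step lowers $F$ by at least $\eps^2/(32L)$. After at most $32\Delta L/\eps^2$ steps, the client has a point with $\|\nabla F\|\le3\eps/4$ in the ball of radius $8\Delta/\eps$. Describing it to accuracy $\eps/(4L)$ takes $O(d\log(\Delta L/\eps^2))$ bits. So, with this many local steps, the number of bits per coordinate jumps from logarithmic to linear in $\Delta L/\eps^2$ as $\sigma/\eps$ crosses a window of constant width.
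\end{remark}

\subsection{Proof of the lower bounds}

We first build a hard problem at unit scale. Let $K=2^J$ with $J\ge0$, let $k=\lceil d/2\rceil$, and for $J\ge1$ let $r=\lfloor d/(2J)\rfloor$. Write
\[
x=(z,y_1,\dots,y_J),\qquad z\in\R^k,\quad y_\ell\in\R^r,
\]
and ignore any leftover coordinates.

Take a complete binary tree with leaves $1,\dots,K$ from left to right. For $1\le i<K$, let \emph{node $i$} be the lowest common ancestor of leaves $i$ and $i+1$. This numbers every internal node once. Leaf $i$ is the last leaf in the left subtree of node $i$, and leaf $i+1$ is the first leaf in its right subtree. Let $\ell(i)\in\{1,\dots,J\}$ be the height of node $i$. We attach a \emph{key} $u_i\in\R^k$ to leaf $i$ and a unit vector $v_i\in\R^r$ to node $i$.

The function will work as follows. The registers $y_\ell$ select a leaf $i$, and $z$ is pulled toward $u_i$. When $z$ arrives, a gate opens and $y_{\ell(i)}$ is pulled along $v_i$, which switches node $i$ from left to right. A switch at height $\ell$ is spread over a distance
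\[
R_\ell=2^{1+3\ell/4}.
\]
This is long enough to keep the curvature bounded, and short enough that the lengths of all switches sum to $O(K)$.

Let $h(y)=\sqrt{1+\|y\|^2}$. Fix the following smooth functions, with first and second derivatives bounded by absolute constants.
\begin{itemize}
\item A radial map $\rho:\R^k\to\R^k$ with $\rho(z)=z$ for $\|z\|\le3$, $\|\rho\|\le4$ and Jacobian $\|D\rho\|\le1$.
\item A radial function $\beta:\R^k\to[0,1]$ that equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/2$.
\item A nondecreasing $p:\R\to[0,16]$ with $p'=2$ on $[-3,3]$.
\item A nondecreasing $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.
\item Nondecreasing $\psi_\ell:\R\to[0,R_\ell+1]$ with $\psi_\ell=0$ on $(-\infty,0]$ and $\psi_\ell'=1$ on $[1,R_\ell]$.
\end{itemize}
Put $\kappa=4(1+16\sup\|\nabla\beta\|)$, $D_0=16\kappa$ and $D_\ell=2D_{\ell-1}+4R_\ell+20$.

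Given vectors $X=(X_1,\dots,X_K)$ in $\R^k$, assign to leaf $i$ the function $\kappa(8-\ip{\rho(z)}{X_i})$. For node $i$ of height $\ell$, let $G_i^{\rm left}$ and $G_i^{\rm right}$ be the functions of its children, and set
\[
c_i=\ip{y_\ell}{v_i}-\tfrac12h(y_\ell),\qquad s_i=\chi(c_i/R_\ell).
\]
The function of node $i$ is
\begin{equation}\label{eq:node}
\begin{aligned}
G_i={}&(1-s_i)\,(G_i^{\rm left}+D_{\ell-1})+s_i\,G_i^{\rm right}\\
&+4R_\ell+20-4\psi_\ell(c_i)-\beta(z-u_i)\,p(\ip{y_\ell}{v_i}).
\end{aligned}
\end{equation}
Finally, define
\[
\Phi(x;X)=\frac\kappa2\|z\|^2+\sum_{\ell=1}^J\big(h(y_\ell)-1\big)+G_{\rm root},\qquad F_0(x)=\Phi(x;u),
\]
where $u=(u_1,\dots,u_K)$. Note that $\Phi$ is affine in $X$.

We say that $x$ \emph{hits} $u_i$ if $\|z-u_i\|\le1/2$, and that it \emph{hits} $v_i$ if $c_i\ge0$. The keys are \emph{admissible} if they have norm at most $2$ and their pairwise distances exceed $1$.

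\begin{lemma}\label{lem:geometry}
There is an absolute constant $C_*\ge2$ such that the following hold for admissible keys.
\begin{enumerate}
\item[(a)] $F_0\ge0$, $F_0(0)\le C_*K$, and $\|\nabla^2F_0\|\le C_*$ everywhere.
\item[(b)] If $\max_i\|X_i-u_i\|\le2\tau$, the gradient and Hessian of $\Phi(\cdot;X)-F_0$ have norm at most $C_*\tau$ everywhere.
\item[(c)] If $\|\nabla F_0(x)\|\le1/2$, then $x$ hits $u_K$.
\end{enumerate}
\end{lemma}

Next we bound the cost of finding one key. In the \emph{one-key game}, there are finitely many clients, and
\begin{equation}\label{eq:game}
U\sim N(0,I_k/k),\qquad Y_j=U+\frac{\tau}{\sqrt k}W_j,\qquad W_j\sim N(0,I_k),
\end{equation}
with $U,W_1,W_2,\dots$ independent. At most $N$ messages of $b$ bits are sent. Each speaker is determined by the earlier messages, and its message is a deterministic function of those messages and of its input $Y_j$. Let $\Pi$ be the transcript.

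\begin{lemma}\label{lem:ceo}
In the one-key game,
\[
I(U;\Pi)\le N\min\Big\{\frac{b\log2}{1+\tau^2},\ \frac{k}{2\tau^2}\Big\}.
\]
\end{lemma}

Bounds of this order are known for distributed Gaussian mean estimation \citep{braverman2016,barnes2020}, and we include a short proof of the form we need. As in \citet{wang2010} and \citet[Lemma 3.2]{zhu2018}, we split the entropy of the messages into information about the signal and information about the clients' noise, and compare the two through posterior means. To allow interaction, we make the comparison through Fisher information, following \citet{barnes2020} and \citet{aras2019}.

An optimizer has many attempts at each key, and in a local protocol these attempts use private data. We therefore extend the game to at most $N+1$ rounds. In each round the client called makes at most $Q$ guesses $z\in\R^k$, and then, except in the last round, sends its message. A guess hits if $\|z-U\|\le1/2$. The guesses are \emph{public} if they are functions of the earlier messages. They are \emph{private} if they may also depend on the client's input.

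\begin{lemma}\label{lem:guess}
Let $N=\lfloor\frac1{100}\max\{(1+\tau^2)k/b,\ \tau^2\}\rfloor$ and $k\ge C$. Suppose that the number of clients, and $Q$ times the number of rounds, are both at most $e^{k/100}$. If the guesses are public, or if they are private and $\tau\ge7$, then the probability that some guess hits is at most $1/4$.
\end{lemma}

We now place a prior on the whole problem. Independently, draw
\begin{equation}\label{eq:prior}
u_i\sim N(0,I_k/k),\qquad v_i\sim\mathrm{Unif}\{\pm r^{-1/2}\}^r,\qquad \xi_{ji}\sim N(0,\tau^2I_k/k).
\end{equation}
Give client $j$ the loss $\Phi(\cdot;u+\xi_j)$, where $\xi_j=(\xi_{j1},\dots,\xi_{jK})$. The next lemma says that the costs of the $K$ keys add.

\begin{lemma}\label{lem:chain}
Let $M=K(T+1)Q$, and suppose that
\begin{equation}\label{eq:short}
d\ge C(J+1)\log(2M)\qquad\text{and}\qquad T<\frac{K(1+\tau^2)\,\omega}{400}.
\end{equation}
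For any gradient protocol, and for any local protocol if $\tau\ge7$, the output hits $u_K$ with probability at most $5/8$. For $K=1$, this also holds with $\Phi(x;X)=\frac12\|z\|^2-\ip z{X_1}$.
\end{lemma}

To obtain bounded noise, set $\zeta_j=\xi_j$ if $\max_i\|\xi_{ji}\|\le2\tau$, and $\zeta_j=0$ otherwise. Let $f_0(x;\zeta)=\Phi(x;u+\zeta)$. Since $\zeta$ is symmetric and $\Phi$ is affine in $X$, the loss $f_0$ and its gradient have means $F_0$ and $\nabla F_0$.

We use the standard bounds $\P(\chi^2_k>4k)\le e^{-k/2}$ and $\P(\chi_k^2\le k/2)\le e^{-k/11}$ for a chi-squared variable. Under \eqref{eq:short}, the probability that the keys are inadmissible or that some $\zeta_j\ne\xi_j$ is at most
\[
(T+1)Ke^{-k/2}+K^2e^{-k/11}\le1/8.
\]
Hence, for a protocol run on $f_0$, with probability at least $1/4$ the keys are admissible and the output misses $u_K$. By averaging and Lemma \ref{lem:geometry}(c), there are fixed admissible keys and vectors $v_i$ for which
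\begin{equation}\label{eq:fail}
\E\|\nabla F_0(\hat x)\|>1/8.
\end{equation}

It remains to rescale. Let
\[
f(x;\zeta)=8\eps\lambda\,f_0(x/\lambda;\zeta),\qquad \tau=\frac{\sigma}{8C_*\eps},\qquad K_0=\frac{\Delta L}{64C_*^2\eps^2},
\]
so that $K_0\ge1$ by \eqref{eq:dim}. By Lemma \ref{lem:geometry}, the noise is at most $\sigma$ and the initial gap is at most $8\eps\lambda C_*K$. The objective is $(8\eps C_*/\lambda)$-smooth, and each loss is $(8\eps C_*(1+\tau)/\lambda)$-smooth. Inequality \eqref{eq:fail} becomes $\E\|\nabla F(\hat x)\|>\eps$. The condition $\tau\ge7$ becomes $\sigma\ge56C_*\eps$.

In each case below $K\le\Gamma$. The second condition in \eqref{eq:short} then gives $T\le d\,\Gamma^3$, so
\[
(J+1)\log(2M)\le C\log\Gamma\,\big(\log(\Gamma Q)+\log d\big).
\]
Since $\log d\le\sqrt d$, the first condition in \eqref{eq:short} follows from \eqref{eq:dim} with a large enough constant. Thus $T_\eps\ge K(1+\tau^2)\omega/400$ whenever the rescaled problems belong to the class. We make three choices.

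\begin{enumerate}
\item Let $\lambda=8\eps C_*/L$, and let $K$ be the largest power of two not exceeding $K_0$. The problems belong to $\Pavg$, so
\[
T_\eps(\Pavg)\ge\frac{K_0(1+\tau^2)\,\omega}{800}.
\]
This proves \eqref{eq:avg}.

\item Suppose $K_0\ge1+\tau$. Let $\lambda=8\eps C_*(1+\tau)/L$, and let $K$ be the largest power of two not exceeding $K_0/(1+\tau)$. The problems belong to $\Pind$, so
\begin{equation}\label{eq:case2}
T_\eps(\Pind)\ge\frac{K_0(1+\tau)\,\omega}{1600}.
\end{equation}

\item Let $K=1$ and $\lambda=8\eps C_*/L$, and use the quadratic $\Phi$ of Lemma \ref{lem:chain}. At unit scale its gap is at most $2$, its noise is at most $2\tau$, and every loss is $1$-smooth. Also $\|\nabla F_0(x)\|=\|z-u_1\|$, so \eqref{eq:fail} follows as before. The rescaled problems belong to $\Pind$, and
\[
T_\eps(\Pind)\ge\frac{(1+\tau^2)\,\omega}{400}.
\]
This implies \eqref{eq:case2} when $K_0<1+\tau$. Hence both bounds always hold, and together they give \eqref{eq:ind}.
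\end{enumerate}
This completes the proof of Theorem \ref{thm:lower}.\qed

\begin{remark}\label{rem:batch}
Suppose each client holds $n$ independent losses. The average of its $n$ Gaussian copies of a key has the form \eqref{eq:game} with $\tau/\sqrt n$ in place of $\tau$. The deviations from that average are independent of the key and of the average, so they can be treated as private coins. With $nQ$ in place of $Q$ in \eqref{eq:dim}, the same proof gives
\[
T_\eps(\Pavg)\ge c\,\omega\,\frac{\Delta L}{\eps^2}\Big(1+\frac{\sigma^2}{n\eps^2}\Big)
\]
for gradient protocols, and for local protocols when $\sigma\ge C\sqrt n\,\eps$. Error feedback with fresh samples removes the compression factor from the noise term \citep{karimireddy2019}. This is consistent with the bound, because there $n$ grows with the length of the run. No gradient protocol can remove the term $\omega\Delta L/\eps^2$.
\end{remark}

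\section{Achievability}\label{sec:upper}

The lower bounds are attained by gradient protocols in which each client is called only once.

\begin{theorem}\label{thm:upper}
For all $d,b\ge1$, $\sigma\ge0$ and $\Delta L\ge\eps^2$,
\begin{align*}
T_\eps(\Pavg)&\le C\omega\Big(\frac{\Delta L}{\eps^2}+\frac{\Delta L\sigma^2}{\eps^4}\Big)&&\text{with }Q=1,\\
T_\eps(\Pind)&\le C\omega\Big(\frac{\Delta L}{\eps^2}+\frac{\Delta L\sigma}{\eps^3}+\frac{\sigma^2}{\eps^2}\Big)&&\text{with }Q=2.
\end{align*}
\end{theorem}

\subsection{High-level idea}

The ingredients are standard. A vector with a known norm bound has an unbiased $b$-bit description whose second moment is of order $\omega$ times the squared bound. About $\omega(1+\sigma^2/\eps^2)$ messages therefore estimate a moderate gradient to accuracy $\eps$. Normalized gradient descent needs about $\Delta L/\eps^2$ such estimates.

When each loss is smooth, its gradients at consecutive iterates differ by $O(\eps)$. Clients can then encode this difference, with a full estimate only once every $\sigma/\eps$ steps. This is the SPIDER estimator of \citet{fang2018}. Compressed differences are also used by \citet{gorbunov2021}.

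Compressed methods usually send the norm of the vector as a separate real number. To cover every $b\ge1$, we clip gradients instead. Clipping occurs only when the true gradient is much larger than the noise, and then the clipped mean is still a descent direction.

\subsection{Algorithm}

We use a random-hyperplane encoder, similar to the sampling scheme of \citet{duchi2018}.

\begin{lemma}\label{lem:encode}
Let $\|g\|\le B$, with $B$ known. Using public coins, $b$ bits suffice to form $\tilde g$ with $\E\tilde g=g$ and $\E\|\tilde g\|^2\le3\omega B^2$.
\end{lemma}

\begin{proof}
Draw a public $w\sim N(0,I_d)$, and send a random sign $\theta$ with conditional mean $(\|g\|/B)\operatorname{sign}\ip wg$. For $g\neq0$ we have $\E[w\operatorname{sign}\ip wg]=\sqrt{2/\pi}\,g/\|g\|$. So $\sqrt{\pi/2}\,B\theta w$ has mean $g$ and second moment $\pi dB^2/2$, and this also holds for $g=0$. The average of $b$ independent copies has second moment at most $B^2+\pi dB^2/(2b)\le3\omega B^2$.
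\end{proof}

\noindent\textbf{Algorithm}
\begin{enumerate}
\item Set $x_0=0$ and
\begin{itemize}
\item $\bar\sigma=\max\{\sigma,\eps\}$, $\eta=\eps/(4L)$, $S=\lceil32\Delta L/\eps^2\rceil$;
\item $q=1$ for $\Pavg$, and $q=\lfloor\bar\sigma/\eps\rfloor$ for $\Pind$;
\item $n_1=\lceil2^{14}\omega\bar\sigma^2/\eps^2\rceil$, $n_2=\lceil24\omega q\rceil$.
\end{itemize}
Let $g(x;\zeta)$ be the projection of $\nabla f(x;\zeta)$ onto the ball of radius $6\bar\sigma$.
\item For $t=0,\dots,S-1$:
\begin{enumerate}
\item If $q$ divides $t$, call $n_1$ new clients. Each encodes $g(x_t;\zeta_j)$ with $B=6\bar\sigma$. Let $\hat g_t$ be the average of the decoded vectors.
\item Otherwise, call $n_2$ new clients. Each encodes $g(x_t;\zeta_j)-g(x_{t-1};\zeta_j)$ with $B=\eps/4$. Let $\hat g_t$ be $\hat g_{t-1}$ plus the average of the decoded vectors.
\item Set $x_{t+1}=x_t-\eta e_t$, where $e_t=\hat g_t/\|\hat g_t\|$. If $\hat g_t=0$, use any unit vector.
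\end{enumerate}
\item Output a uniformly random point among $x_0,\dots,x_{S-1}$.
\end{enumerate}
Step 2(b) occurs only for $\Pind$. Its norm bound is valid because projection is nonexpansive and $L\eta=\eps/4$.

\subsection{Analysis}

Write $\mu(x)=\E g(x;\zeta)$ and $a_t=\|\nabla F(x_t)\|$. Fix $t$, let $t_0=q\lfloor t/q\rfloor$, and let $\E_0$ denote expectation given everything before step $t_0$. The error $\hat g_t-\mu(x_t)$ is a sum of martingale differences over steps $t_0,\dots,t$. By Lemma \ref{lem:encode},
\[
\E_0\|\hat g_t-\mu(x_t)\|^2\le\frac{108\,\omega\bar\sigma^2}{n_1}+\frac{3q\,\omega\eps^2}{16\,n_2}\le\frac{\eps^2}{64}.
\]
Also $|a_t-a_{t_0}|\le L\eta q\le\bar\sigma$. We consider two cases.

Suppose first that $a_{t_0}\le4\bar\sigma$. Then nothing is clipped at $x_t$, so $\mu(x_t)=\nabla F(x_t)$ and
\[
\E_0\ip{\nabla F(x_t)}{e_t}\ge\E_0\big[a_t-2\|\hat g_t-\nabla F(x_t)\|\big]\ge\E_0a_t-\eps/4.
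\]

Suppose next that $a_{t_0}>4\bar\sigma$, so that $a_t\ge3\bar\sigma$. Every $g(x_t;\zeta)$ has norm at least $2\bar\sigma$, and its angle with $\nabla F(x_t)$ has cosine at least $0.9$. Hence $\mu(x_t)$ obeys the same angle bound and has norm at least $1.8\bar\sigma$. Since $e_t$ is within $2\|\hat g_t-\mu(x_t)\|/\|\mu(x_t)\|$ of $\mu(x_t)/\|\mu(x_t)\|$,
\[
\ip{\nabla F(x_t)}{e_t}\ge0.9\,a_t-\frac{a_{t_0}+\bar\sigma}{0.9\,\bar\sigma}\,\|\hat g_t-\mu(x_t)\|.
\]
We have $\E_0\|\hat g_t-\mu(x_t)\|\le\bar\sigma/8$ and $a_{t_0}+\bar\sigma\le\frac53(a_{t_0}-\bar\sigma)\le\frac53a_t$. So the right side has conditional mean at least $\frac12\E_0a_t$.

In both cases, smoothness gives
\[
\E F(x_{t+1})\le\E F(x_t)-\eta\Big(\frac12\E a_t-\frac\eps4-\frac{L\eta}2\Big).
\]
Summing over $t$ yields
\[
\frac1S\sum_{t<S}\E a_t\le\frac{2\Delta}{\eta S}+\frac{3\eps}4\le\eps.
\]
The number of messages is at most $\lceil S/q\rceil n_1+Sn_2$. For $\Pavg$ this is $O(\omega S\bar\sigma^2/\eps^2)$, and for $\Pind$ it is $O(\omega S\bar\sigma/\eps+\omega\bar\sigma^2/\eps^2)$. This proves Theorem \ref{thm:upper}.\qed

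\medskip
Three cases are not settled here. The first is dimension below $\log^2\Gamma$. In fixed dimension even the uncompressed problem calls for different methods \citep{vavasis1993,bubeck2020}.

The second is a client that sees its whole loss at once. Condition \eqref{eq:dim} allows $Q$ as large as $\exp(cd/\log\Gamma)$, but an unlimited search would reveal the gates of our construction.

The third is a local protocol in which each client holds more than $\sigma^2/\eps^2$ losses. Remarks \ref{rem:local} and \ref{rem:batch} suggest that local steps begin to save communication there, and we do not know the optimal rate.

\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2021)]{acharya2021}
Acharya, J., Canonne, C.~L., Mayekar, P., and Tyagi, H.
Information-constrained optimization: Can adaptive processing of gradients help? In \emph{NeurIPS}, 2021.

\bibitem[Alistarh et~al.(2017)]{alistarh2017}
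Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M.
QSGD: Communication-efficient SGD via gradient quantization and encoding. In \emph{NeurIPS}, 2017.

\bibitem[Aras et~al.(2019)]{aras2019}
Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T.~A.
A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. In \emph{ISIT}, 2019.

\bibitem[Arjevani et~al.(2023)]{arjevani2023}
Arjevani, Y., Carmon, Y., Duchi, J.~C., Foster, D.~J., Srebro, N., and Woodworth, B.
Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.

\bibitem[Barnes et~al.(2020)]{barnes2020}
Barnes, L.~P., Han, Y., and \"Ozg\"ur, A.
Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Bernstein et~al.(2018)]{bernstein2018}
Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A.
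signSGD: Compressed optimisation for non-convex problems. In \emph{ICML}, 2018.

\bibitem[Braverman et~al.(2016)]{braverman2016}
Braverman, M., Garg, A., Ma, T., Nguyen, H.~L., and Woodruff, D.~P.
Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.

\bibitem[Bubeck and Mikulincer(2020)]{bubeck2020}
Bubeck, S. and Mikulincer, D.
How to trap a gradient flow. In \emph{COLT}, 2020.

\bibitem[Carmon et~al.(2020)]{carmon2020}
Carmon, Y., Duchi, J.~C., Hinder, O., and Sidford, A.
Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

\bibitem[Duchi et~al.(2018)]{duchi2018}
Duchi, J.~C., Jordan, M.~I., and Wainwright, M.~J.
Minimax optimal procedures for locally private estimation. \emph{Journal of the American Statistical Association}, 113, 2018.

\bibitem[Fang et~al.(2018)]{fang2018}
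Fang, C., Li, C.~J., Lin, Z., and Zhang, T.
SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.

\bibitem[Foster et~al.(2019)]{foster2019}
Foster, D.~J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B.
The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, 2019.

\bibitem[Gorbunov et~al.(2021)]{gorbunov2021}
Gorbunov, E., Burlachenko, K., Li, Z., and Richt\'arik, P.
MARINA: Faster non-convex distributed learning with compression. In \emph{ICML}, 2021.

\bibitem[Gross(1975)]{gross1975}
Gross, L.
Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97, 1975.

\bibitem[Huang et~al.(2022)]{huang2022}
Huang, X., Chen, Y., Yin, W., and Yuan, K.
Lower bounds and nearly optimal algorithms in distributed learning with communication compression. In \emph{NeurIPS}, 2022.

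\bibitem[Karimireddy et~al.(2019)]{karimireddy2019}
Karimireddy, S.~P., Rebjock, Q., Stich, S.~U., and Jaggi, M.
Error feedback fixes SignSGD and other gradient compression schemes. In \emph{ICML}, 2019.

\bibitem[Kim(2026)]{kim2026}
Kim, M.
Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.

\bibitem[Mayekar and Tyagi(2020)]{mayekar2020}
Mayekar, P. and Tyagi, H.
Limits on gradient compression for stochastic optimization. In \emph{ISIT}, 2020.

\bibitem[Menart and Nikolov(2025)]{menart2025}
Menart, M. and Nikolov, A.
On the gradient complexity of private optimization with private oracles. arXiv preprint, 2025.

\bibitem[Oohama(1998)]{oohama1998}
Oohama, Y.
The rate-distortion function for the quadratic Gaussian CEO problem. \emph{IEEE Transactions on Information Theory}, 44, 1998.

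\bibitem[Vavasis(1993)]{vavasis1993}
Vavasis, S.~A.
Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 3, 1993.

\bibitem[Wang et~al.(2010)]{wang2010}
Wang, J., Chen, J., and Wu, X.
On the sum rate of Gaussian multiterminal source coding: New proofs and results. \emph{IEEE Transactions on Information Theory}, 56, 2010.

\bibitem[Woodworth and Srebro(2016)]{woodworth2016}
Woodworth, B. and Srebro, N.
Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.

\bibitem[Zhu and Lafferty(2018)]{zhu2018}
Zhu, Y. and Lafferty, J.
Distributed nonparametric regression under communication constraints. In \emph{ICML}, 2018.

\end{thebibliography}

\appendix
\section{Proof of lemmas}

\subsection{Proof of Lemma \ref{lem:geometry}}

\emph{Part (a).} Take $X=u$. Leaf functions take values in $[0,D_0]$, and the second line of \eqref{eq:node} takes values in $[0,4R_\ell+20]$. By induction, every function at height $\ell$ takes values in $[0,D_\ell]$. Moreover,
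\[
2^{-\ell}D_\ell=D_0+\sum_{m=1}^{\ell}2^{-m}(4R_m+20)\le C.
\]
This gives $F_0\ge0$ and $F_0(0)\le CK$. For node $i$ of height $\ell$, it also gives
\begin{equation}\label{eq:V}
V_i:=G_i^{\rm left}+D_{\ell-1}-G_i^{\rm right}\in[0,2D_{\ell-1}].
\end{equation}

We have $\|\nabla h\|\le1$ and $\|\nabla^2h\|\le1/h$. Since $c_i\le h(y_\ell)/2$, the derivatives of $s_i$ vanish unless $h(y_\ell)\ge R_\ell$. Therefore
\begin{equation}\label{eq:switch}
\|\nabla s_i\|\le C/R_\ell,\qquad\|\nabla^2s_i\|\le C/R_\ell^2.
\end{equation}
Passing from height $\ell-1$ to height $\ell$ increases the largest gradient norm by at most $CD_{\ell-1}/R_\ell+C\le C2^{\ell/4}$. So all functions at height $\ell$ have gradient norm at most $C2^{\ell/4}$.

Differentiating \eqref{eq:node} twice gives $\nabla^2G_i=(1-s_i)\nabla^2G_i^{\rm left}+s_i\nabla^2G_i^{\rm right}+H_i$, where
\[
H_i=-V_i\nabla^2s_i-\nabla s_i\nabla V_i^\top-\nabla V_i\nabla s_i^\top-\nabla^2\big[4\psi_\ell(c_i)+\beta(z-u_i)p(\ip{y_\ell}{v_i})\big].
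\]
The first three terms have norm at most $C(2^\ell/R_\ell^2+2^{\ell/4}/R_\ell)\le C2^{-\ell/2}$. The last term has bounded norm and involves only $y_\ell$ and $z$. It involves $z$ only when $x$ hits $u_i$. So for any direction $\delta=(\delta_z,\delta_1,\dots,\delta_J)$,
\begin{equation}\label{eq:H}
|\delta^\top H_i\delta|\le C\big(2^{-\ell/2}\|\delta\|^2+\|\delta_\ell\|^2+\mathbf 1\{x\text{ hits }u_i\}\|\delta_z\|^2\big).
\end{equation}
Unrolling the recursion expresses $\nabla^2G_{\rm root}$ as a convex combination of leaf Hessians plus, for each height, a convex combination of the $H_i$ at that height. Leaf Hessians are bounded, and $x$ hits at most one admissible key. Summing \eqref{eq:H} over the heights gives $\|\nabla^2G_{\rm root}\|\le C$. The other terms of $F_0$ have a bounded block-diagonal Hessian.

\medskip\noindent
\emph{Part (b).} Consider the change in each function when $u$ is replaced by $X$ at the leaves. At leaf $i$ the change is $-\kappa\ip{\rho(z)}{X_i-u_i}$, whose value, gradient and Hessian are bounded by $C\tau$. At node $i$ the change is the convex combination of the children's changes with weights $1-s_i$ and $s_i$. Its value thus stays bounded by $C\tau$.

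By \eqref{eq:switch}, the gradient bound increases by at most $C\tau/R_\ell$ at height $\ell$. Since $\sum_\ell1/R_\ell<\infty$, gradients are $O(\tau)$ at all heights. The Hessian bound then increases by at most $C\tau/R_\ell+C\tau/R_\ell^2$ at height $\ell$, which is again summable.

\medskip\noindent
\emph{Part (c).} Suppose $\|\nabla F_0(x)\|\le1/2$. We descend from the root. Assume we have reached node $i$, of height $\ell$, and that the switches of all its strict ancestors are constant near $x$ and select it. Near $x$, the register $y_\ell$ then enters $F_0$ only through $h(y_\ell)$ and through the terms of \eqref{eq:node} for this node. Thus
\begin{equation}\label{eq:grady}
\nabla_{y_\ell}F_0=\Big(1+\frac\alpha2\Big)\nabla h(y_\ell)-(\alpha+\alpha')v_i,
\end{equation}
where, using \eqref{eq:V},
\[
\alpha=4\psi_\ell'(c_i)+\frac{V_i}{R_\ell}\chi'(c_i/R_\ell)\ge0,\qquad\alpha'=\beta(z-u_i)\,p'(\ip{y_\ell}{v_i})\ge0.
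\]
The component of \eqref{eq:grady} along $v_i$ is at most $1-\alpha/2-\alpha'$. Since the gradient has norm at most $1/2$,
\begin{equation}\label{eq:alpha}
\alpha<4\qquad\text{and}\qquad\alpha'<2.
\end{equation}
In particular $c_i\notin[1,R_\ell]$. If $c_i<1$, then $s_i=0$ near $x$ and we move left. If $c_i>R_\ell$, then $s_i=1$ near $x$ and we move right.

The descent ends at a leaf, which we now call $i$. At most one gate $\beta(z-u_{i'})$ has a nonzero gradient, so
\[
\kappa\|z-D\rho(z)^\top u_i\|\le\|\nabla_zF_0\|+16\sup\|\nabla\beta\|\le\kappa/4.
\]
Hence $\|z\|\le9/4$, so $D\rho(z)=I$ and $\|z-u_i\|\le1/4$. It remains to show that $i=K$.

Suppose $i<K$. The descent passed through node $i$ and moved left, so $c_i<1$. Also $\beta(z-u_i)=1$. Write $y=y_{\ell(i)}$ and $a=\ip y{v_i}$. By \eqref{eq:alpha}, $|a|>3$.

If $a<-3$, then $\ip{\nabla h(y)}{v_i}<0$. So \eqref{eq:grady} has norm at least $\|\nabla h(y)\|\ge3/\sqrt{10}$.

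If $a>3$, then $c_i<1$ gives $h(y)>2(a-1)$. The component of \eqref{eq:grady} orthogonal to $v_i$ then has squared norm at least
\[
\frac{\|y\|^2-a^2}{h(y)^2}=1-\frac{1+a^2}{h(y)^2}\ge1-\frac{1+a^2}{4(a-1)^2}\ge\frac38.
\]
Both cases contradict $\|\nabla F_0(x)\|\le1/2$.\qed

\subsection{Proof of Lemma \ref{lem:ceo}}

We have
\begin{equation}\label{eq:budget}
I(U;\Pi)+H(\Pi\mid U)=H(\Pi)\le Nb\log2.
\end{equation}
This proves the lemma for $\tau=0$, so assume $\tau>0$, and write $\nu_u=N(u,\tau^2I_k/k)$ for $u\in\R^k$.

For any full or partial transcript $\pi$, the inputs that produce it form a product set $\prod_jA_j(\pi)$, because each message constrains only its speaker's input. Hence
\[
g_\pi(u):=\P(\Pi=\pi\mid U=u)=\prod_j\nu_u(A_j(\pi)),
\]
and the $W_j$ are independent given $(U,\Pi)$. We discard transcripts of probability zero, and the remaining $g_\pi$ are smooth and positive. Let $m_j=\E[W_j\mid U,\Pi]$. Differentiating the Gaussian density gives
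\[
\nabla\log g_\Pi(U)=\frac{\sqrt k}\tau\sum_jm_j.
\]
For $j\ne j'$, conditional independence gives $\E\ip{m_j}{m_{j'}}=\E\ip{W_j}{W_{j'}}=0$.

The Gaussian logarithmic Sobolev inequality \citep{gross1975} states that, for smooth $g>0$ and expectations under $N(0,I_k/k)$,
\[
\E[g\log g]-\E g\,\log\E g\le\frac1{2k}\E\frac{\|\nabla g\|^2}g.
\]
Apply it to each $g_\pi$ and sum over $\pi$. The left sides sum to $I(U;\Pi)$, so
\begin{equation}\label{eq:lsi}
I(U;\Pi)\le\frac1{2\tau^2}\sum_j\E\|m_j\|^2.
\end{equation}

We bound the sum in two ways. First, by Jensen's inequality,
\[
e^{\|m_j\|^2}\le\E\big[e^{\ip{m_j}{W_j}}\mid U,\Pi\big]\le\frac{e^{\|m_j\|^2/2}}{\nu_U(A_j(\Pi))}.
\]
Thus $\frac12\sum_j\E\|m_j\|^2\le\E\log(1/g_\Pi(U))=H(\Pi\mid U)$. By \eqref{eq:lsi}, $H(\Pi\mid U)\ge\tau^2I(U;\Pi)$, and \eqref{eq:budget} gives the first bound of the lemma.

Second, $m_j=0$ unless client $j$ speaks. Whether it ever speaks is determined by the other clients' inputs, so this event is independent of $W_j$. Therefore
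\[
\sum_j\E\|m_j\|^2\le\sum_j\E\big[\|W_j\|^2\,\mathbf 1\{j\text{ speaks}\}\big]=k\sum_j\P(j\text{ speaks})\le kN.
\]
With \eqref{eq:lsi}, this gives the second bound.\qed

\subsection{Proof of Lemma \ref{lem:guess}}

By Lemma \ref{lem:ceo} and the choice of $N$, we have $I(U;\Pi)\le k/100$. For any fixed $z$,
\begin{equation}\label{eq:ball}
\P(\|U-z\|\le1/2)\le e^{3k/8}\,\E e^{-\frac{3k}2\|U-z\|^2}\le e^{3k/8}\,2^{-k}\le e^{-0.3k}.
\end{equation}
Let $\mathcal E$ be an event about $(U,\Pi)$ that has probability at most $e^{-0.09k}$ when $U$ and $\Pi$ are drawn independently from their marginals. Data processing for relative entropy gives
\begin{equation}\label{eq:fano}
\P(\mathcal E)\le\frac{I(U;\Pi)+\log2}{0.09k}\le\frac18
\end{equation}
for $k\ge C$. If the guesses are public, take $\mathcal E$ to be the event that some guess hits. It qualifies by \eqref{eq:ball} and a union bound, and the proof is complete in this case.

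Now let the guesses be private and $\tau\ge7$. Let $\Pi_{<t}$ be the transcript before round $t$, let $j_t$ be the client called, and put $\mathcal A_t=A_{j_t}(\Pi_{<t})$. Let $\mathcal B_t\subseteq\mathcal A_t$ be the set of inputs for which one of the guesses of round $t$ hits $U$. Both sets are determined by $(U,\Pi_{<t})$. Given this pair, $Y_{j_t}$ has law $\nu_U$ conditioned on $\mathcal A_t$. We compare it with $\nu_0$ conditioned on $\mathcal A_t$, which does not depend on $U$. Consider the conditions
\begin{equation}\label{eq:three}
\frac{\nu_0(\mathcal B_t)}{\nu_0(\mathcal A_t)}\le e^{-k/5},\qquad
\frac{\nu_0(\mathcal A_t)}{\nu_U(\mathcal A_t)}\le e^{k/20},\qquad
\frac{d\nu_U}{d\nu_0}(Y_{j_t})\le e^{k/20}.
\end{equation}

If $U$ were independent of $\Pi$, the first ratio would have mean at most $Qe^{-0.3k}$, by \eqref{eq:ball}. It would then exceed $e^{-k/5}$ in some round with probability at most $e^{-0.09k}$. By \eqref{eq:fano}, the true probability that the first condition ever fails is at most $1/8$.

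For the second condition, fix $j$ and $t$. Then
\[
\E\bigg[\frac{\nu_0(A_j(\Pi_{<t}))}{\nu_U(A_j(\Pi_{<t}))}\,\bigg|\,U\bigg]=\sum_\pi\nu_0(A_j(\pi))\prod_{j'\ne j}\nu_U(A_{j'}(\pi))=1,
\]
since the summands are the probabilities of the partial transcripts when client $j$ draws its input from $\nu_0$. By Markov's inequality and a union bound over $j$ and $t$, the second condition ever fails with probability at most $e^{k/50-k/20}$.

For the third condition, $\tau\ge7$ gives, for each $j$,
\[
\E\frac{d\nu_U}{d\nu_0}(Y_j)=\E e^{k\|U\|^2/\tau^2}=(1-2/\tau^2)^{-k/2}\le e^{k/40}.
\]
So it ever fails with probability at most $e^{k/100-k/40}$.

Finally, condition on a value of $(U,\Pi_{<t})$ that satisfies the first two conditions in \eqref{eq:three}. The probability that $Y_{j_t}\in\mathcal B_t$ and the third condition holds is at most
\[
e^{k/20}\,\frac{\nu_0(\mathcal B_t)}{\nu_U(\mathcal A_t)}\le e^{-k/10}.
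\]
Summing over rounds, some guess hits with probability at most $1/8+3e^{-k/100}\le1/4$.\qed

\subsection{Proof of Lemma \ref{lem:chain}}

Treat the output as one more query, made in round $T+1$.

Let $\Phi^{(i)}$ be the function obtained from $\Phi$ by replacing $s_{i'}$, $\psi_{\ell(i')}(c_{i'})$ and $\beta(z-u_{i'})$ by zero at every node $i'\ge i$. Thus $\Phi^{(K)}=\Phi^{(K+1)}=\Phi$. These functions have two properties.
\begin{enumerate}
\item[(i)] If $x$ hits none of $u_i,v_i,u_{i+1},\dots,v_{K-1},u_K$, then $\Phi=\Phi^{(i)}$ near $x$.
\item[(ii)] $\Phi^{(i)}(\cdot;X)$ depends only on $X_1,\dots,X_i$ and on the pairs $(u_{i'},v_{i'})$ with $i'<i$.
\end{enumerate}
Property (i) holds because all the replaced terms vanish near $x$. For (ii), a leaf $i'>i$ lies in the right subtree of node $i'-1\ge i$, so it receives weight zero. For the quadratic with $K=1$, set $\Phi^{(1)}=\Phi^{(2)}=\Phi$, and both properties are immediate.

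Define an \emph{ideal run} of the protocol using a counter that starts at $1$. When a query arrives with the counter at $i\le K$, increase the counter by one if the query hits $u_i$. Then answer the query from $\Phi^{(i')}$, where $i'$ is the updated counter. Call the query \emph{premature} if it hits one of $v_i,u_{i+1},\dots,v_{K-1},u_K$. By (i), the ideal run equals the true run unless it contains a premature query.

The \emph{run capped at $i$} is defined in the same way, except that the counter never exceeds $i$. It contains every query of the ideal run that arrives with the counter at most $i$. By (ii), it is independent of $(v_i,u_{i+1})$. A fixed point hits $u_{i+1}$ with probability at most $e^{-0.3k}$, by \eqref{eq:ball}. It hits $v_i$ only if $\ip{y_{\ell(i)}}{v_i}>\|y_{\ell(i)}\|/2$, which has probability at most $e^{-r/8}$ by Hoeffding's inequality. No query is premature when $K=1$. For $K\ge2$, summing over $i$ and over queries and using \eqref{eq:short} gives
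\begin{equation}\label{eq:premature}
\P(\text{some query is premature})\le M\big(e^{-0.3k}+e^{-r/8}\big)\le1/8.
\end{equation}

Let $t_1=1$. For $i\ge2$, let $t_i$ be the round in which the ideal counter reaches $i$, with $t_i=\infty$ if it never does. With $N$ as in Lemma \ref{lem:guess}, define
\[
\mathcal E_i=\{t_i<\infty,\ t_{i+1}\le t_i+N\},\qquad i=1,\dots,K.
\]
We claim that $\P(\mathcal E_i)\le1/4$. Condition on all coins and on all $u_{i'}$, $v_{i'}$ and $\xi_{ji'}$ with $i'<i$. This determines $t_i$ and the whole run until the counter reaches $i$. The variables $U=u_i$ and $Y_j=u_i+\xi_{ji}$ still have the law \eqref{eq:game}.

From that moment on, consider the run capped at $i$. By (ii), each query and each message of client $j$ is a deterministic function of the earlier messages and of $Y_j$. In a gradient protocol, the queries are functions of the earlier messages alone. Rounds $t_i,\dots,\min\{t_i+N,T+1\}$ therefore form a one-key game, whose guesses are the $z$-components of the queries. On $\mathcal E_i$, one of these guesses hits. The size conditions of Lemma \ref{lem:guess} follow from \eqref{eq:short}, and the claim follows.

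Since $k\ge d/2$,
\[
N+1\ge\max\Big\{1,\ \frac{(1+\tau^2)k}{100\,b},\ \frac{\tau^2}{100}\Big\}\ge\frac{(1+\tau^2)\,\omega}{200}.
\]
So $T<K(N+1)/2$ by \eqref{eq:short}. If $t_{K+1}\le T+1$, then fewer than $K/2$ of the gaps $t_{i+1}-t_i$ exceed $N$, and more than $K/2$ of the events $\mathcal E_i$ occur. By Markov's inequality, this has probability at most $1/2$.

If no query is premature and the output hits $u_K$, then $t_{K+1}\le T+1$. Together with \eqref{eq:premature}, this shows that the output hits $u_K$ with probability at most $1/2+1/8=5/8$.\qed

\end{document}
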